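# Optimal Safety–Performance Tradeoffs in Learning-Augmented Online Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Pump schedules produced by machine learning (ML) can cut the energy cost and emissions of water infrastructures, provided they run under a safety guarantee. Yang, Li, Li, Wierman and Ren (2025) gave a controller, LAOC, whose cumulative risk never exceeds $1+\lambda$ times that of a control prior. They bounded its excess loss over the ML policy in terms of the prior's risks and the discrepancies between the two policies. We determine how good such a bound can be. We first compute the exact minimax excess loss for every sequence of risks and discrepancies, at every safety level $\mu$. We then design a $(1+\lambda)$-safe online controller that attains all these values simultaneously, with $\mu=\Theta((\sqrt{1+\lambda}-1)^2/\log H)$ for contracting dynamics over $H$ rounds and $\mu=\Theta(\lambda)$ otherwise. Both orders are optimal, even for randomized controllers. For contracting dynamics, LAOC attains only $\mu=O(1/H)$. Our bound holds on every instance and for arbitrary ML policies.

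## 1 Introduction

A storage tank lets a water utility pump when electricity is cheap and clean. An ML policy can learn to exploit this freedom, but it may also leave the tank nearly empty during an emergency. Operators therefore want to follow the ML policy only as far as a trusted controller, the control prior, shows to be safe.

Yang et al. [1] formalized this requirement as $(1+\lambda)$-safety: at every round, the cumulative risk is at most $1+\lambda$ times that of the prior. Their algorithm LAOC maps the ML action into a safe action set. With $\epsilon=\sqrt{1+\lambda}-1$, their main performance result [1, Theorem 4.4] is

$$
\mathbb E\big[J_H^{\rm LAOC}\big]\le \mathbb E\big[J_H^{\tilde\pi}\big]+B\,\mathbb E\sum_h\big[\delta_h-\epsilon^2G r_h^\dagger\big]^+. \tag{1}
$$

Here $J_H$ is the total loss, $\tilde\pi$ is an $L_\pi$-Lipschitz ML policy, $\delta_h$ is the distance between the ML and prior actions, and $r_h^\dagger$ is the prior's risk. The coefficients $B$ and $G$ are recalled in Section 4.3.

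The bound (1) has no matching lower bound, and $B$ can be exponential in $H$ even for a stable system. Moreover, (1) offsets each discrepancy only by the risk of the same round, although the safety constraint is cumulative. Removing this restriction raises an online decision: safety slack spent now is unavailable later, when it may be worth more.

**Contributions.** First, we compute the best excess loss that a $(1+\mu)$-safe controller can guarantee for a given sequence $(\delta_h,r_h^\dagger)_h$. Second, we design Paced Learning-Augmented Control (PLAC), a $(1+\lambda)$-safe controller that meets this benchmark on all sequences without knowing them in advance. Third, we show that PLAC reaches the largest possible $\mu$ up to a constant factor. For long horizons, and actions that influence the state, this largest level is

$$
\mu^*(\lambda,H)=\begin{cases}\Theta(\epsilon^2/\log H),&\sigma_x<1,\\ \Theta(\lambda),&\sigma_x\ge1,\end{cases}
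$$

where $\sigma_x$ is the Lipschitz constant of the dynamics in the state. In the first regime LAOC reaches only $O(1/H)$, so a sharper analysis of LAOC could not give our result. A special case of our bound also improves (1) term by term.

## 2 Related Work

**Learning-augmented control.** The model and the idea of reserving risk against a state deviation are from [1]. For smoothed online convex optimization, Li et al. [2] run the ML policy on its own history and prove an instance-wise bound whose per-round radius has order $\epsilon$ times the square root of the expert's cost. Our base radius adapts these two features. The bounds in [1, 2] compare discrepancy and prior cost round by round. Ours optimizes over all rounds jointly and comes with converses.

**Control against reference policies.** Anytime-competitive reinforcement learning [3] carries unused deviation forward and projects onto the resulting safe set. Counterfactual tracking [4] follows simulated trajectories to obtain low regret in known linear systems. We study how to spread a hard risk allowance over time under nonlinear dynamics.

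**Online allocation.** Comparing an online algorithm with a more constrained offline one is resource augmentation [5]. Geometric thresholds and doubling are standard tools in online packing; see [6], and [7] for norm constraints. Replenished budgets are studied in [8]. Our allocation problem has the additional feature that the risk caused by a past decision depends on data revealed later. Our lower bound combines this feature with the unknown-stopping-time argument familiar from one-way trading [9].

## 3 Problem Formulation

### 3.1 Safe Online Control

In round $h\in[H]$ the controller picks an action $u_h$ from a convex set $\mathcal U$. It incurs a loss $c_h(x_h,u_h)\ge0$ and a risk $r_h(x_h,u_h)$, and the state moves to $x_{h+1}=f_h(x_h,u_h)$. Write $J_H=\sum_h c_h$ and $R_h=\sum_{i\le h}r_i$. In water supply, $x_h$ is the tank level and $u_h$ is the pumping decision.

Run on their own from the same initial state, the prior and the ML policy generate $(x_h^\dagger,u_h^\dagger)$ and $(\tilde x_h,\tilde u_h)$, with actions in $\mathcal U$. As in [1], let $\delta_h=\|\tilde u_h-u_h^\dagger\|$ and $r_h^\dagger=r_h(x_h^\dagger,u_h^\dagger)$. An *instance* $y$ specifies the system, the losses, the risks and the two black-box policies.

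Before acting, the controller knows $r_h$ and the past dynamics, and obtains $u_h^\dagger$ and $\tilde u_h$ by simulation. Our lower bounds hold even if it also sees $f_h$ and $c_h$. Let $\Pi_\lambda$ be the set of possibly randomized controllers that, on every instance, almost surely satisfy

$$
R_h\le(1+\lambda)R_h^\dagger\qquad\text{for all }h\in[H]. \tag{2}
$$

### 3.2 Assumptions

Norms are Euclidean. The horizon and the constants below are known.

**Assumption 3.1.** For all arguments,
$$\|f_h(x,u)-f_h(x',u')\|\le\sigma_x\|x-x'\|+\sigma_u\|u-u'\|,$$
$$|c_h(x,u)-c_h(x',u')|\le L_c(\|x-x'\|+\|u-u'\|).$$

**Assumption 3.2.** Each $r_h$ is non-negative and $\beta$-smooth on the whole space.

Yang et al. also assume strongly convex risks and a Lipschitz ML policy. Our upper bounds need neither, and our lower-bound instances satisfy both.

### 3.3 Performance Benchmark

Call $\omega(y)=(\delta_h,r_h^\dagger)_{h\in[H]}$ the *profile* of $y$. These are the instance data that appear in (1). The best possible bound for a profile at safety level $\mu>0$ is

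$$
V_\mu(\omega)=\inf_{\pi\in\Pi_\mu}\ \sup_{y:\,\omega(y)=\omega}\big(\mathbb E J_H^\pi(y)-J_H^{\tilde\pi}(y)\big), \tag{3}
$$

where the expectation is over the controller's randomness. The controller in (3) may be tailored to $\omega$, but must remain safe on all instances.

A controller *matches level* $\mu$ if $\mathbb EJ_H^\pi(y)-J_H^{\tilde\pi}(y)\le V_\mu(\omega(y))$ for every $y$. It then satisfies every profile-based loss bound that holds for any $(1+\mu)$-safe algorithm. Let $\mu^*(\lambda,H)$ be the supremum of the levels matched by controllers in $\Pi_\lambda$.

## 4 Paced Learning-Augmented Control (PLAC)

We reduce control to choosing a *schedule* $a\in\mathbb R_+^H$. A schedule $a\le\delta$ is executed by playing

$$
u_h=u_h^\dagger+\frac{a_h}{\delta_h}(\tilde u_h-u_h^\dagger), \tag{4}
$$

with $u_h=u_h^\dagger$ if $\delta_h=0$. Define

$$
p_h=\sqrt{2r_h^\dagger/\beta},\quad P_h=\sum_{i\le h}p_i^2,\quad S_h=\sum_{j=0}^{H-h-1}\sigma_x^j,\quad T_h=\sum_{j=0}^{H-h-1}\sigma_x^{2j},
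$$

and let $m_h=1+\sigma_uS_h$ and $B_h=L_cm_h$. The deviations caused by a schedule are bounded by

$$
d_1(a)=0,\qquad d_{h+1}(a)=\sigma_xd_h(a)+\sigma_ua_h,\qquad e_h(a)=\sqrt{d_h(a)^2+a_h^2}.
$$

Its gain, norm and excess risk are

$$
W(a)=\sum_hm_ha_h,\qquad \|a\|_*^2=\sum_he_h(a)^2,\qquad X_h(a)=\sum_{i\le h}\big(2p_ie_i(a)+e_i(a)^2\big).
$$

We write $a_{\le h}$ for $a$ with the entries after round $h$ set to zero. All proofs are in the appendix.

### 4.1 Challenges Due to Unknown Profiles

We first identify the benchmark. Consider the set

$$
\mathcal S_\mu=\Big\{s\in\mathbb R_+^H:\ X_h(s)+\big(1+\tfrac1\mu\big)T_h\,d_{h+1}(s)^2\le\mu P_h\ \text{ for all }h\Big\}. \tag{5}
$$

It is compact, convex and closed under decreasing entries. The second term in (5) is the reservation of [1] with its smallest admissible constants.

**Proposition 4.1.** *For every profile and every $\mu>0$,*
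$$V_\mu(\omega)=\min_{s\in\mathcal S_\mu}\sum_hB_h[\delta_h-s_h]^+.$$

The minimizer depends on the future. Risk grows quadratically and gain linearly, so slack $b$ spread over $n$ rounds of a contracting system can yield gain of order $\sqrt{nb}$. LAOC spends its slack as soon as the ML policy asks for it, and loses this factor.

**Proposition 4.2.** *Fix $\lambda>0$, $\sigma_x<1$ and $\sigma_u>0$. With the parameters of [1, Theorem 4.4], every level matched by LAOC is $O(1/H)$.*

### 4.2 Algorithm Design

PLAC pools a fraction $\theta\in[0,1]$ of its allowance across rounds and uses the rest as a per-round radius. Fix any $C_2>1$ and set

$$
\rho_h=\frac{\epsilon p_h}{\sqrt{\Lambda_h}},\qquad \Lambda_h=1+\frac{C_2}{C_2-1}\sigma_u^2\sum_{j=0}^{H-h-1}(C_2\sigma_x^2)^j. \tag{6}
$$

**Algorithm 1 (PLAC).** In each round $h$:

1. Simulate both policies to obtain $u_h^\dagger,\tilde u_h,\delta_h$ and $p_h$.
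2. Set $g_h=\min\{\delta_h,(1-\theta)\rho_h\}$ and $\delta_h'=\delta_h-g_h$.
3. Obtain $\hat a_h\in[0,\delta_h']$ from one of the two pacing rules below.
4. Play (4) with $a_h=g_h+\hat a_h$.

Each rule has a target level $\mu$, and outputs zero while $P_h=0$.

**Layered rule.** This rule gives a separate budget to each scale of marginal risk, so expensive deviations cannot use up the budget for cheap ones. Let $b_h=\mu P_h$, let $h_0$ be the first round with $b_h>0$, and put $t_k=2^k\sqrt{b_{h_0}/H}$ for $k\ge0$. Define the load

$$\psi_h(a)=a_h+\sigma_uT_hd_{h+1}(a).$$

The rule maintains schedules $a^0,a^1,\dots$ and outputs $\hat a_h=\sum_ka_h^k$. Each round starts in layer $0$. In layer $k$, raise $a_h^k$ continuously from zero until one of the following holds, and act on the first that does:

- (i) If $\sum_ja_h^j=\delta_h'$, end the round.
- (ii) If $t_kW(a^k_{\le h})=8b_h$, end the round.
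- (iii) If $\psi_h(a^k)\ge t_km_h$, enter layer $k+1$.

**Proposition 4.3.** *Let $\kappa_H=56(\log_2H+9)$. For all $\sigma_x,\sigma_u\ge0$, every round of the layered rule terminates, and $\|\hat a_{\le h}\|_*^2\le\kappa_H\mu P_h$ for all $h$. Moreover, $W(\hat a)\ge W(s)$ for every $s\in\mathcal S_\mu$ with $s\le\delta'$.*

**Epoch rule.** When $\sigma_x\ge1$ and $\sigma_u>0$, early deviations persist and it pays to spend early. Let $\tau=1+1/\sigma_u$ and $K=1+2\tau^2$. For $M\in\{2^j:j\in\mathbb Z\}$, epoch $M$ consists of the rounds $h<H$ with $M/2<\sqrt{P_h}\le M$. Let $a^M$ be the restriction of $\hat a$ to this epoch, and put

$$
\Phi_h(a)=\max\Big\{\frac{\|a_{\le h}\|_*}{\sqrt\mu\,M},\ \frac{\sum_{i\le h}p_ie_i(a)}{\mu M^2},\ \frac{\sqrt{T_h}\,d_{h+1}(a)}{\mu M}\Big\}.
$$

Output $\hat a_h=\delta_h'$ as long as this gives $\Phi_h(a^M)\le K$. The first round in which it does not *closes* the epoch. In that round, output the smallest non-negative value giving $\Phi_h(a^M)\ge K$, and then output zero for the rest of the epoch. In round $H$, output $\min\{\delta_H',\sqrt{p_H^2+\mu P_H}-p_H\}$.

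**Proposition 4.4.** *Let $\sigma_x\ge1$, $\sigma_u>0$ and $\kappa'=64(1+\tau^2)^2$. The epoch rule satisfies $X_h(\hat a)\le\kappa'\mu P_h$ for all $h$. Moreover, $W(\hat a)\ge W(s)$ for every $s\in\mathcal S_\mu$ with $s\le\delta'$.*

PLAC sets the target level to

$$
\mu=\frac{\theta^2\epsilon^2}{\kappa_H}\ \ \text{(layered rule)},\qquad \mu=\frac{(1+\theta\epsilon)^2-1}{\kappa'}\ \ \text{(epoch rule)}. \tag{7}
$$

For $\theta=0$ we take $\hat a=0$ and $\mathcal S_0=\{0\}$.

### 4.3 Performance Bounds

#### 4.3.1 Safety constraint satisfaction

**Theorem 4.5.** *For every $\theta\in[0,1]$, PLAC satisfies (2) on every instance.*

#### 4.3.2 Loss performance

**Theorem 4.6.** *Let $\mu$ be given by (7). On every instance, and hence in expectation under every distribution,*

$$
J_H^{\rm PLAC}\le J_H^{\tilde\pi}+\min_{s\in\mathcal S_\mu}\sum_{h=1}^HB_h\big[\delta_h-(1-\theta)\rho_h-s_h\big]^+. \tag{8}
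$$

*In particular, with $\theta=1$, PLAC matches level $\epsilon^2/\kappa_H$ for every system. If $\sigma_x\ge1$ and $\sigma_u>0$, the epoch rule matches level $\lambda/\kappa'$.*

To compare with (1), use the same constant $C_2$. The proof in [1] gives

$$G=\frac{2}{L_c\Lambda_h},\qquad B=L_c\Big(1+(1+2L_\pi)\sigma_u\sum_{j=0}^{H-1}(\sigma_x+2\sigma_uL_\pi)^j\Big).$$

The radius in (1) is therefore $\beta\rho_h^2/L_c$. Its derivation bounds action distances by the diameter $A$ of $\mathcal U$ and implicitly uses the normalization $L_c\ge\beta A$, so this radius is at most $\rho_h^2/A$.

Now take $\theta=0$. If $\rho_h\ge A$, our $h$th term vanishes. Otherwise $\rho_h\ge\rho_h^2/A$. Since $B_h\le B$, every term of (8) is at most the corresponding term of (1). For small $\lambda$ the radius improves from order $\lambda^2$ to order $\lambda$.

With $\theta=1/2$, the termwise improvement holds whenever $\rho_h\le A/2$, and the matched level is at least a quarter of its value at $\theta=1$.

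#### 4.3.3 Optimality

**Theorem 4.7.** *(a) For every system, $\mu^*(\lambda,H)\le\lambda$.*

*(b) Let $\sigma_x<1$, $\sigma_u>0$ and $\Gamma=1+\sigma_u/(1-\sigma_x)$. For all $H\ge H_0(\lambda,\sigma_x,\sigma_u)$,*
$$\mu^*(\lambda,H)\le\frac{1200\,\Gamma^4\min\{2\lambda,\ 4\lambda^2/\sigma_u^2\}}{\ln H}.$$

Since $\min\{\lambda,\lambda^2\}\le6\epsilon^2$, Theorems 4.6 and 4.7 give the two orders of $\mu^*$ stated in the introduction. The implied constants depend only on $\sigma_x$ and $\sigma_u$.

## 5 Case Study

We evaluate the bounds analytically for the tank $x_{h+1}=x_h+u_h-w_h$, where $w_h$ is the water demand.

**Pumps with limits.** For $\mathcal U=[0,A]$ we have $\sigma_x=\sigma_u=1$. The coefficient in (1) is at least $L_c(1+2L_\pi)^H$, whereas $B_h=L_c(H-h+1)$. The epoch rule matches level $\lambda/1600$ at every horizon.

**Unconstrained flow.** For $\mathcal U=\mathbb R$, take the target level $x_h+u_h$ as the action. Then $\sigma_x=0$ and $\sigma_u=1$, and the assumptions hold with $2L_c$ and $3\beta$. For $C_2=2$ we get $B_h\le4L_c$ and $\Lambda_h\le3$, both independent of $H$.

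To see the effect of pooling in these coordinates, fix $\lambda$ and let $p_h\equiv1$. Suppose $\delta_h$ equals a constant $D>\epsilon$ in every $n$th round and is zero otherwise, with $n\ge2$. Then $\delta\in\mathcal S_\mu$ once $\mu n\ge4D+(3+1/\mu)D^2$. For a suitable $n=\Theta(\log^2H)$, the excess term of (8) is thus zero at $\theta=1$. The per-round bound at $\theta=0$ is $\Omega(H/\log^2H)$.

## 6 Concluding Remarks

We determined the exact minimax excess loss for each profile, and the order of the largest safety level at which one online controller attains all these values. The optimality statements concern profile-based bounds over the whole Lipschitz class, and a controller that knows the future dynamics may do better. The constants in the pacing rules are not optimized, and at short horizons such as $H=24$ they can outweigh the asymptotic gain.

# Appendix

Each $d_h$ is linear with non-negative coefficients. Hence $e_h$ and $\|\cdot\|_*$ are subadditive and monotone on schedules. The inner product $\langle a,a'\rangle_*=\sum_h(a_ha_h'+d_h(a)d_h(a'))$ is also monotone in each schedule. Let $\mathbf 1_h$ be the $h$th unit vector. Unrolling the recursion gives

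$$
\begin{gathered}
\|a_{\le h}\|_*^2=\sum_{i\le h}e_i(a)^2+T_hd_{h+1}(a)^2,\qquad \psi_h(a)=\langle a_{\le h},\mathbf 1_h\rangle_*,\\
W(a)=\sum_h\big(a_h+d_h(a)\big),\qquad \|a\|_*\le W(a)\le\sqrt{2H}\,\|a\|_*.
\end{gathered}\tag{9}
$$

If $\sigma_x<1$, geometric sums and Young's convolution inequality give

$$
m_h\le\Gamma,\qquad d_h(a)\le\Gamma\|a\|_\infty,\qquad \|a\|_*\le\Gamma\|a\|_2,\qquad T_h\le\frac1{1-\sigma_x}. \tag{10}
$$

## A Proof of Proposition 4.1

**Lemma A.1.** *Executing a schedule $a\le\delta$ gives $R_h\le R_h^\dagger+\frac\beta2X_h(a)$ and $J_H-J_H^{\tilde\pi}\le\sum_hB_h(\delta_h-a_h)$.*

*Proof.* By (4), $\|u_h-u_h^\dagger\|=a_h$ and $\|u_h-\tilde u_h\|=\delta_h-a_h$. By induction, $\|x_h-x_h^\dagger\|\le d_h(a)$ and $\|x_h-\tilde x_h\|\le d_h(\delta-a)$. The loss bound now follows from (9).

A non-negative $\beta$-smooth function satisfies $\|\nabla r\|^2\le2\beta r$, as one sees by taking a gradient step of size $1/\beta$. So the gradient of $r_h$ at the prior's point has norm at most $\beta p_h$. Smoothness gives $r_h(x_h,u_h)\le r_h^\dagger+\beta p_he_h(a)+\frac\beta2e_h(a)^2$. ∎

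**Hard instances.** Let $\mathcal N=\{\nu\in\mathbb R_+^2:\|\nu\|\le1\}$. Given a profile and $\nu\in\mathcal N^H$, take $x_1=0$, $\mathcal U=[0,\infty)$, $u_h^\dagger=0$, $\tilde u_h=\delta_h$, and

$$
\begin{aligned}
f_h(x,u)&=\sigma_xx+\sigma_u\min\{u,\delta_h\},\\
r_h(x,u)&=\tfrac\beta2\big(p_h^2+2p_h\langle\nu_h,(x,u)\rangle+x^2+u^2\big),\\
c_h(x,u)&=L_c\big(|x-d_h(\delta)|+|u-\delta_h|\big).
\end{aligned}
$$

This instance has the given profile and satisfies the assumptions. Its risks are $\beta$-strongly convex, and both policies ignore the state. Its first $h$ rounds depend only on $(\delta_i,p_i,\nu_i)_{i\le h}$.

For any controller put $a_h=\min\{u_h,\delta_h\}$, so that $x_h=d_h(a)$. Let $X_h^\nu(a)$ be $X_h(a)$ with each term $2p_ie_i(a)$ replaced by $2p_i\langle\nu_i,(d_i(a),a_i)\rangle$. Then

$$
J_H-J_H^{\tilde\pi}\ge\sum_hB_h(\delta_h-a_h),\qquad R_h\ge R_h^\dagger+\tfrac\beta2X_h^\nu(a). \tag{11}
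$$

**Proof of Proposition 4.1.** Let $V$ be the stated minimum. It is attained at some $s\le\delta$.

*Upper bound.* Execute $s$ while the observed profile agrees with $\omega$, and play the prior's action from the first disagreement onward. By Lemma A.1, the excess loss on profile $\omega$ is at most $V$.

On an arbitrary instance, let $h$ be the last round before any disagreement. If there is no such round, the controller is the prior. Otherwise (5) gives safety up to round $h$. For $i>h$ we have $e_i=d_i$, and $2p_id_i+d_i^2-\mu p_i^2\le(1+1/\mu)d_i^2$ for every value of $p_i$. These right-hand sides sum to $(1+1/\mu)T_hd_{h+1}^2$. So (5) at round $h$ gives safety in all later rounds.

*Lower bound.* Let $\mathcal B$ be the box of schedules $s\le\delta$ that vanish wherever $P_h=0$. On $\mathcal B$ the constraints in (5) with $P_h=0$ hold automatically, and $s=0$ satisfies the others strictly. By Slater's theorem there are multipliers $\eta_h\ge0$ with $V=\min_{s\in\mathcal B}\max_{\nu\in\mathcal N^H}\mathcal L(s,\nu)$, where

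$$
\mathcal L(s,\nu)=\sum_hB_h(\delta_h-s_h)+\sum_h\eta_h\Big(X_h^\nu(s)+\big(1+\tfrac1\mu\big)T_hd_{h+1}(s)^2-\mu P_h\Big).
$$

Here we used $e_i(s)=\max_{\nu_i\in\mathcal N}\langle\nu_i,(d_i(s),s_i)\rangle$. The function $\mathcal L$ is convex in $s$ and affine in $\nu$, and both sets are compact and convex. The minimax theorem gives a $\nu$ with $\mathcal L(\cdot,\nu)\ge V$ on $\mathcal B$.

Run any $\pi\in\Pi_\mu$ on the hard instance for $(\omega,\nu)$. Fix $h$ and a rational $z\ge0$. Modify the rounds $i>h$ by setting $\delta_i=0$, $p_i=z\sigma_x^{i-h-1}$ and $\nu_i=(1,0)$. This leaves the law of the first $h$ actions unchanged. Safety at round $H$ of the modified instance implies, with $d=d_{h+1}(a)$, that almost surely

$$X_h^\nu(a)+T_h(d^2+2zd-\mu z^2)\le\mu P_h.$$

This holds simultaneously for all $h$ and all rational $z\ge0$. Letting $z\to d/\mu$ gives $X_h^\nu(a)+(1+1/\mu)T_hd^2\le\mu P_h$. Hence $a\in\mathcal B$ and $\sum_hB_h(\delta_h-a_h)\ge\mathcal L(a,\nu)\ge V$. Now apply (11). ∎

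## B Proof of Proposition 4.2

The safe set of LAOC consists of the actions for which $R_h+q_h\|x_{h+1}-x_{h+1}^\dagger\|^2\le(1+\lambda)R_h^\dagger$, and it contains $u_h^\dagger$ [1, Proposition 4.2]. The coefficient $q_h$ is a constant multiple of $\sum_{j<H-h}(C_2\sigma_x^2)^j$, where $C_2$ is chosen to minimize $\Lambda_h$. Comparing with a fixed $c>1$ satisfying $c\sigma_x^2<1$ shows that $q_h\le\bar q$ for some $\bar q$ independent of $H$.

Take the hard instance with $\nu=0$, $\delta_h\equiv\sqrt\lambda$, $p_1=1$ and all other $p_h=0$. Put $Z_h=\lambda-\sum_{i\le h}(x_i^2+u_i^2)$. Each safe set is an interval $[0,\bar u_h]$ with $\bar u_h\le\sqrt\lambda$. Both mappings used in [1] select $\bar u_h$, where the constraint is tight. Thus

$$Z_h=\tfrac{2q_h}{\beta}x_{h+1}^2\le\tfrac{2\bar q}{\beta}(\sigma_x^2+\sigma_u^2)(Z_{h-1}-Z_h).$$

So $Z_h$ decays geometrically, and $\sum_hu_h\le\sum_h\sqrt{Z_{h-1}}=O(1)$. By (10) and (11), the excess loss of LAOC is at least $\sum_hB_h\delta_h-O(1)$.

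Suppose LAOC matches a level $\mu\ge1/H$. Let $s_1=0$ and $s_h=v=\Gamma^{-1}\sqrt{(1-\sigma_x)\mu/(3H)}$ for $h\ge2$. By (10), the left side of (5) is at most $3\Gamma^2Hv^2/(1-\sigma_x)=\mu$. Hence

$$V_\mu(\omega)\le\sum_hB_h\delta_h-L_c(H-1)\min\{v,\sqrt\lambda\}.$$

Comparing the two bounds forces $\sqrt{\mu H}=O(1)$. ∎

## C Proof of Proposition 4.3

The next lemma controls the interaction between layers with constants independent of the dynamics.

**Lemma C.1.** *Let $t>0$, and let $a$ be a schedule with $\psi_h(a)\le tm_h$ whenever $a_h>0$. Then $\|a\|_*^2\le2tW(a)$, and $\langle a,a'\rangle_*\le6tW(a')$ for every schedule $a'$.*

*Proof.* By (9), $\|a_{\le h}\|_*^2-\|a_{\le h-1}\|_*^2\le2a_h\psi_h(a)\le2tm_ha_h$. Summing gives the first claim. Since $a_h\le tm_h$, the second follows once we show $d_k(a)\le5t$ for all $k\le H$.

For $n=H-h\ge1$ we have

$$(1+\sigma_x)T_h=(1+\sigma_x^n)S_h, \tag{12}$$

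because both sides equal $\sum_{j<2n}\sigma_x^j$. Hence, for $0\le j<n$,

$$\frac{\sigma_x^jS_h}{T_h}=\frac{\sigma_x^j+\sigma_x^{j+1}}{1+\sigma_x^n}\le2.$$

Let $i<k$ be the last round with $T_id_{i+1}\le2tS_i$, or $i=0$ if there is none. Then

$$d_k=\sigma_x^{k-1-i}d_{i+1}+\sigma_u\sum_{i<h<k}\sigma_x^{k-1-h}a_h,$$

and the first term is at most $4t$. If $i<h<k$ and $a_h>0$, then

$$a_h\le tm_h-\sigma_uT_hd_{h+1}\le t(1-\sigma_uS_h).$$

So $a_h\le t$ and $\sigma_uS_h<1$. If $h_1$ is the first such round, the second term is at most $t\sigma_uS_{h_1}<t$. If there is none, it is zero. ∎

**Proof of Proposition 4.3.** By construction, $a^k_{\le h}$ satisfies the hypothesis of Lemma C.1 with $t=t_k$. Write $W_k=W(a^k_{\le h})$. Since $b_h$ is nondecreasing, rule (ii) ensures $t_kW_k\le8b_h$. By (9) and Lemma C.1, $W_k^2\le4Ht_kW_k$. Therefore

$$
t_kW_k\le\min\{8b_h,\,4Ht_k^2\},\qquad \|a^k_{\le h}\|_*\le4\sqrt{b_h}. \tag{13}
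$$

For $h\ge h_0$ we have $4Ht_0^2<8b_h$, so (ii) never occurs in layer $0$.

*Termination.* If (iii) holds in layer $k$, then Cauchy–Schwarz and (9) give $t_km_h\le\psi_h(a^k)\le W_km_h$. Thus $t_k^2\le8b_h$. Every layer entered by round $h$ therefore has $t_k^2\le32b_h$.

*Norm.* Lemma C.1 gives

$$\|\hat a_{\le h}\|_*^2\le\sum_k\Big(2t_k+12\sum_{j<k}t_j\Big)W_k\le14\sum_kt_kW_k.$$

By (13), the layers with $t_k^2\le2b_h/H$ contribute at most $\frac43\cdot8b_h$ to the last sum. At most $\log_4H+3$ other layers have been entered, and each contributes at most $8b_h$. So

$$\|\hat a_{\le h}\|_*^2\le112\big(\log_4H+\tfrac{13}3\big)b_h\le\kappa_Hb_h.$$

*Gain.* Let $s\in\mathcal S_\mu$ with $s\le\delta'$. By (5) and (9), $\|s_{\le h}\|_*^2\le b_h$ for all $h$.

For each layer $k$ that ends some round through (ii), let $h_k$ be the last such round. Let $\mathcal R_k$ be the set of rounds $h\le h_k$ that enter layer $k$. We have $k\ge1$, and each $h\in\mathcal R_k$ left layer $k-1$ through (iii). Thus $t_{k-1}m_h\le\langle a^{k-1}_{\le h_k},\mathbf 1_h\rangle_*$. By Cauchy–Schwarz and (13),

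$$
\sum_{h\in\mathcal R_k}m_hs_h\le\frac{\langle a^{k-1}_{\le h_k},s_{\le h_k}\rangle_*}{t_{k-1}}\le\frac{8b_{h_k}}{t_k}=W(a^k_{\le h_k})=\sum_{h\in\mathcal R_k}m_ha_h^k.
$$

Summing over $k$ gives $\sum_{h\in\mathcal R}m_hs_h\le\sum_{h\in\mathcal R}m_h\hat a_h$ for $\mathcal R=\bigcup_k\mathcal R_k$. A round outside $\mathcal R$ either ends through (i), so that $\hat a_h=\delta_h'\ge s_h$, or has $b_h=0$, so that $s_h=0$. Hence $W(\hat a)\ge W(s)$. ∎

## D Proof of Proposition 4.4

By continuity, $\Phi_h(a^M)\le K$ whenever $a_h^M>0$.

*Risk.* Fix a round $k$ and an epoch $M$ with a positive output by round $k$. Let $h\le k$ be its last such round. Then $M<2\sqrt{P_k}$ and $\|a^M_{\le k}\|_*\le K\sqrt\mu M$. Applying Cauchy–Schwarz to the rounds after $h$ gives

$$\sum_{i\le k}p_ie_i(a^M)\le K\mu M^2+\sqrt{P_kT_h}\,d_{h+1}(a^M)\le3K\mu M\sqrt{P_k}.$$

The scales $M$ of these epochs sum to at most $4\sqrt{P_k}$. If $k=H$, the last output adds at most $\sqrt{\mu P_H}$ to the norm and $\mu P_H/2$ to $\sum_ip_ie_i$. By subadditivity,

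$$X_k(\hat a)\le\big(24K+1+(4K+1)^2\big)\mu P_k\le16(K+1)^2\mu P_k=\kappa'\mu P_k.$$

*Gain.* Put $\ell_i=S_i/\sqrt{T_i}$ for $i<H$, and $\ell_H=0$. With $n=H-i$, identity (12) gives $\ell_i^2=(1+\sigma_x)S_i/(1+\sigma_x^n)$. Since $\sigma_x\ge1$, for $i<H$ we have

$$\ell_i^2-\ell_{i+1}^2=\frac{2(1+\sigma_x)\sigma_x^{n-1}}{(1+\sigma_x^n)(1+\sigma_x^{n-1})}\ge\frac{1+\sigma_x}{1+\sigma_x^n}=\frac{\ell_i}{\sqrt{T_i}}.$$

So $\ell_i$ is decreasing, $\ell_i-\ell_{i+1}\ge1/(2\sqrt{T_i})$, and

$$\sum_{i=h}^{H-1}T_i^{-1/2}\le2\ell_h. \tag{14}$$

Let $s\in\mathcal S_\mu$ with $s\le\delta'$. We have $\hat a_h\ge s_h$ in rounds with $P_h=0$ and in epochs that never close. The same holds in round $H$, because $2p_Hs_H+s_H^2\le\mu P_H$.

Consider an epoch $M$ that closes at round $h$. Let $v=(a^M-s)^+$, and let $v'$ be the restriction of $(s-a^M)^+$ to the epoch. Then $v$ vanishes after $h$ and $v'$ vanishes before $h$. It remains to prove $W(v)\ge W(v')$. Put $\bar\mu=\mu/\sqrt{1+\mu}\le\min\{\mu,\sqrt\mu\}$.

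The function $\Phi_h$ is monotone and subadditive. By (5), $\Phi_h(s)\le1$. By Cauchy–Schwarz and (9), $\Phi_h(v)\le\|v\|_*/(\bar\mu M)$. Since $\Phi_h(a^M)\ge K$ and $a^M\le v+s$, we get $\|v\|_*\ge2\tau^2\bar\mu M$. For $i\le h$,

$$\|\mathbf 1_i\|_*=\sqrt{1+\sigma_u^2T_i}\le\tau\sigma_u\sqrt{T_i}\le\tau m_i/\ell_h.$$

The triangle inequality now gives $W(v)\ge\ell_h\|v\|_*/\tau\ge2\tau\ell_h\bar\mu M$.

On the other hand, (5) gives $\sqrt{T_i}\,d_{i+1}(v')\le\bar\mu M$ for every $i$ in the epoch. This persists after the epoch because $\sigma_x^2T_{i+1}\le T_i$. Using $m_i\le\tau\sigma_uS_i$ for $i<H$, and then (14),

$$W(v')\le\tau\sum_{i=h}^{H-1}d_{i+1}(v')\le2\tau\ell_h\bar\mu M\le W(v).\qquad∎$$

## E Proof of Theorems 4.5 and 4.6

*Safety.* Young's inequality gives $d_{i+1}^2\le C_2\sigma_x^2d_i^2+\frac{C_2}{C_2-1}\sigma_u^2a_i^2$ for any schedule $a$. Unrolling this for $g_{\le h}$ and using (6),

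$$\|g_{\le h}\|_*^2\le\sum_{i\le h}\Lambda_ig_i^2\le(1-\theta)^2\epsilon^2P_h.$$

Note that $P_h+X_h(a)=\sum_{i\le h}(p_i+e_i(a))^2$. With the levels (7), both rules satisfy $\sqrt{P_h+X_h(\hat a)}\le(1+\theta\epsilon)\sqrt{P_h}$. For the epoch rule this is Proposition 4.4. For the layered rule it follows from Proposition 4.3 and the triangle inequality. One more triangle inequality gives

$$\sqrt{P_h+X_h(g+\hat a)}\le\sqrt{P_h+X_h(\hat a)}+\|g_{\le h}\|_*\le(1+\epsilon)\sqrt{P_h}.$$

Thus $X_h(g+\hat a)\le\lambda P_h$, and Lemma A.1 gives (2).

*Loss.* If $s\in\mathcal S_\mu$, then the entrywise minimum $\min\{s,\delta'\}$ also lies in $\mathcal S_\mu$. Hence $W(\hat a)\ge W(\min\{s,\delta'\})$. By Lemma A.1,

$$J_H^{\rm PLAC}-J_H^{\tilde\pi}\le L_cW(\delta'-\hat a)\le\sum_hB_h[\delta_h'-s_h]^+.$$

Since $\delta_h'=[\delta_h-(1-\theta)\rho_h]^+$, this is (8). The claims about matched levels follow from Proposition 4.1. ∎

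## F Proof of Theorem 4.7

Let $\pi\in\Pi_\lambda$ match level $\mu$.

**(a)** We have $V_\lambda\le V_\mu$ on every profile. Take $p_H=1$, $\delta_H=\lambda+\mu$, and all other entries zero. Proposition 4.1 gives $V_\mu=L_c(\delta_H+1-\sqrt{1+\mu})$, and likewise for $\lambda$. Hence $\mu\le\lambda$.

**(b)** We may assume $\mu\ge(\ln H)^{-2}$, since otherwise the claim holds for large $H$. Let $N=\lfloor\sqrt H\rfloor-1$ and $\mathcal H=\sum_{k\le N}1/k$. Let $\xi_1,\dots,\xi_N$ be independent fair bits.

For $n\le N$, let $y(n,\xi)$ be the hard instance with $\nu_h\equiv(1,0)$ whose only nonzero profile entries are among

$$p_1=1,\qquad \delta_{kN}=\sqrt\mu,\qquad p_{kN+1}=\frac{\xi_k}{\sqrt{k\mathcal H}}\qquad(1\le k\le n).$$

The controller does not know how many opportunities to deviate there will be. It also learns $\xi_k$ only after acting in round $kN$.

*The benchmark.* For $n\ge\sqrt N$, let $v=\sqrt{\mu/n}/(2\Gamma)$. Set $s_{kN}=(1-\xi_k)v$ for $k\le n$, and $s_h=0$ otherwise. Then $s\le\delta$. By (10), for large $H$ the terms on the left of (5) are bounded as follows.

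- The terms $e_i^2$ sum to at most $\Gamma^2nv^2=\mu/4$.
- The reservation is at most $(1+\mu)/(4n(1-\sigma_x))\le\mu/4$.
- We have $e_1(s)=0$. If $\xi_k=1$, then $e_{kN+1}(s)=\sigma_x^Nd_{(k-1)N+1}(s)\le\sigma_x^N\Gamma v$. So the terms $2p_ie_i$ sum to at most $4\sqrt n\,\sigma_x^N\Gamma v=2\sigma_x^N\sqrt\mu\le\mu/2$.

Since $P_h\ge1$, we conclude that $s\in\mathcal S_\mu$ for every $\xi$.

*The controller's gain.* Let $\bar a_k=\mathbb E\,a_{kN}$, averaged over $\xi$ and the controller's randomness. By causality, it is the same for all $n\ge k$. Matching level $\mu$, together with (10), (11) and Proposition 4.1, gives $\Gamma\sum_{k\le n}\bar a_k\ge nv/2$. That is,

$$\sum_{k\le n}\bar a_k\ge\gamma\sqrt n\quad(\sqrt N\le n\le N),\qquad\gamma=\frac{\sqrt\mu}{4\Gamma^2}.$$

Put $Z=\sum_{k\le N}\bar a_k/\sqrt{k\mathcal H}$. Summation by parts and the inequality $1-\sqrt{n/(n+1)}\ge1/(2n+2)$ give, for large $H$,

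$$Z\ge\frac{\gamma}{\sqrt{\mathcal H}}\sum_{n=\lceil\sqrt N\rceil}^{N-1}\frac1{2n+2}\ge\frac{\gamma\sqrt{\mathcal H}}5. \tag{15}$$

*The controller's risk.* On $y(N,\xi)$ we have $P_H\le2$ and $d_{kN+1}(a)\ge\sigma_ua_{kN}$. Safety and (11) imply, almost surely,

$$\sum_{k\le N}\Big(a_{kN}^2+\frac{2\sigma_u\xi_ka_{kN}}{\sqrt{k\mathcal H}}\Big)\le2\lambda.$$

The bit $\xi_k$ is independent of $a_{kN}$. By Jensen and Cauchy–Schwarz, $\sum_k\mathbb E\,a_{kN}^2\ge\sum_k\bar a_k^2\ge Z^2$. Taking expectations gives $Z^2+\sigma_uZ\le2\lambda$, and so

$$Z^2\le\min\{2\lambda,\ 4\lambda^2/\sigma_u^2\}.$$

By (15), $\mu\le400\,\Gamma^4Z^2/\mathcal H$. The claim follows because $\mathcal H\ge\frac13\ln H$ for large $H$. ∎
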